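\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathbb{S}}

\title{\bfseries The Gneiting class of space-time covariances\\ through spatial averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the characterization of the Gneiting class
due to Zastavnyi and Porcu. Necessity follows from one observation: a
Gaussian average over space turns the covariance with exponential
generator and temporal function $h$ into $(r+h)^{-d/2}$, with $r>0$
arbitrary. The proof uses neither Bochner's theorem nor Fourier
inversion, and $h$ need not be continuous. The same averaging also
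yields their necessary conditions for compactly supported generators.
\end{abstract}

\section{Introduction}

Prediction and likelihood inference for space-time data require a
covariance model, and a candidate model is admissible only if it is
positive definite. This is easy to check for the product of a spatial
and a temporal covariance, but such a product allows no interaction
between space and time. A standard remedy is the class of Gneiting
\cite{Gn},
\begin{equation}\label{class}
K(x,t):=h(t)^{-d/2}\,\varphi\left(\frac{\|x\|^2}{h(t)}\right),
\qquad (x,t)\in\R^d\times E,
\end{equation}
with a completely monotone generator $\varphi$. Gneiting took $E=\R^l$
and let $h$ be a positive Bernstein function of $\|t\|^2$.

Zastavnyi and Porcu \cite[Theorem 3]{ZP} found all admissible
continuous $h$ on any real linear space $E$: the functions
\eqref{class} are positive definite for every generator exactly when
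$e^{-\lambda h}$ is positive definite for every $\lambda>0$. Their
proof starts from a criterion in terms of the spatial Fourier
transform, obtained by passing to finite-dimensional subspaces,
cutting off in time and applying Bochner's theorem twice. Necessity is
then deduced from the monotonicity of the spectral density and its
Taylor expansion at the origin.

Sufficiency has since been reproved and extended by Schlather
\cite{Sch}, Allard {\em et al.} \cite{AELL} and D\"orr and Schlather
\cite{DS}. For necessity, the shortest route we know in the existing
theory is to apply the Fourier criterion directly to
$\varphi(s)=e^{-s}$. This leaves the work inside the criterion, which
goes back to Cressie and Huang \cite{CH} and Gneiting \cite{Gn}. Its
versions in \cite[Lemma 2]{ZP}, \cite[Proposition 4]{Sch} and
\cite[Theorem 3.1]{Berg} all rest on the spectral representation of
positive definite functions.

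The proof below dispenses with the criterion and with the spectral
representation. We average $K$ over random spatial sites, which
preserves positive definiteness by the definition itself. For Gaussian
sites and $\varphi(s)=e^{-s}$ the average is $(r+h)^{-d/2}$, and
normalized powers of this function tend to $e^{-\lambda h}$.

We have not seen this way of passing from $K$ to $(r+h)^{-d/2}$
elsewhere, and it is the only step we put forward as new. Sampling
independent points is a classical device for turning quadratic forms
into integrals. The link between negative powers of $r+h$ and
$e^{-\lambda h}$ is known; see \cite[Chapter 3, Theorem 2.3]{BCR} and
\cite[Corollary 3.6]{DS}. Limits of powers are also used in \cite{ZP}.
For sufficiency we keep the Gaussian mixture that underlies Gneiting's
proof, in the form given in \cite[Lemma 1]{AELL}.

Section 2 lists the standard facts we need. Section 3 contains the
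whole proof of the characterization. Section 4, on which that proof
does not depend, recovers the necessary conditions of
\cite[Theorem 4]{ZP} for more general generators.

\section{Preliminaries}

Throughout, $E$ is a real linear space of any dimension, and
$(\cdot,\cdot)$ and $\|\cdot\|$ are the Euclidean inner product and
norm. A function $f:E\to\C$ is {\em positive definite}, written
$f\in\Phi(E)$, if
$$
\sum_{j,k}c_j\overline{c}_k\,f(t_j-t_k)\ge0
$$
for all finite families $t_j\in E$, $c_j\in\C$. In that case
$|f|\le f(0)$. The definition shows at once that
$x\mapsto e^{i(x,v)}$ is positive definite, and that positive
definiteness is preserved by composition with linear maps, by
pointwise limits, and by mixtures, that is, absolutely convergent
integrals against a positive measure. By Schur's product theorem it is
also preserved by products.

Let $\mathcal M$ be the set of continuous functions $\varphi$ on
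$[0,\infty)$ that are {\em completely monotone}:
$(-1)^n\varphi^{(n)}\ge0$ on $(0,\infty)$ for all $n\ge0$. Bernstein's
theorem \cite[Chapter IV]{Wid} states that these are exactly the
functions
\begin{equation}\label{bern}
\varphi(s)=\int_{[0,\infty)}e^{-us}\,d\mu(u),\qquad s\ge0,
\end{equation}
with $\mu$ a finite positive measure. The only integral we shall
evaluate is
\begin{equation}\label{gauss}
\int_{\R^d}e^{2i(x,y)}e^{-a\|y\|^2}\,dy
=\left(\frac{\pi}{a}\right)^{d/2}e^{-\|x\|^2/a},
\qquad a>0,\ x\in\R^d.
\end{equation}
For necessity only its value at $x=0$ is needed.

\section{Characterization of the Gneiting class}

\begin{lemma}\label{avg}
Let $K\in\Phi(\R^d\times E)$, with $K(\cdot,t)$ continuous for each
$t$. Then, for all $r>0$,
$$
K_r(t):=(\pi r)^{-d/2}\int_{\R^d}K(x,t)\,e^{-\|x\|^2/r}\,dx\in\Phi(E).
$$
\end{lemma}

\begin{proof}
For any $x_1,\dots,x_N\in\R^d$ we have
$$
\frac1{N^2}\sum_{a,b=1}^N K(x_a-x_b,t)\in\Phi(E),
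$$
because the quadratic form of this function, with points $t_j$ and
coefficients $c_j$, is that of $K$ with points $(x_a,t_j)$ and
coefficients $c_j/N$. Let the $x_a$ be independent centred Gaussian
vectors with covariance matrix $\frac r4 I$. For $a\ne b$ the
difference $x_a-x_b$ has density $(\pi r)^{-d/2}e^{-\|x\|^2/r}$. Since
$K$ is bounded we may take expectations, and we get
$\frac1N K(0,t)+(1-\frac1N)K_r(t)\in\Phi(E)$. Let $N\to\infty$.
\end{proof}

The next statement is \cite[Theorem 3]{ZP}, without the assumption
that $h$ is continuous.

\begin{theorem}\label{main}
For $d\in\N$ and any function $h:E\to(0,\infty)$, these two conditions
are equivalent:
\begin{enumerate}
\item the function $K$ in \eqref{class} belongs to
$\Phi(\R^d\times E)$ for every $\varphi\in\mathcal M$;
\item $e^{-\lambda h}\in\Phi(E)$ for every $\lambda>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
$1\Rightarrow2$. Take $\varphi(s)=e^{-s}$. By Lemma \ref{avg}, for
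every $r>0$,
$$
K_r=(\pi rh)^{-d/2}\int_{\R^d}e^{-(1/h+1/r)\|x\|^2}\,dx
=(r+h)^{-d/2}\in\Phi(E).
$$
Multiply by $r^{d/2}$, raise to the power $n\in\N$ and choose
$r=nd/(2\lambda)$. This gives
$$
e^{-\lambda h}=\lim_{n\to\infty}
\left(1+\frac{2\lambda h}{nd}\right)^{-nd/2}\in\Phi(E).
$$

$2\Rightarrow1$. By \eqref{bern} and \eqref{gauss},
$$
K(x,t)=\pi^{-d/2}\int_{[0,\infty)}\int_{\R^d}
e^{2i\sqrt u\,(x,y)}\,e^{-\|y\|^2h(t)}\,dy\,d\mu(u).
$$
The integral converges absolutely, and for fixed $u$ and $y$ the
integrand is a product of positive definite functions of $x$ and of
$t$. Hence $K\in\Phi(\R^d\times E)$.
\end{proof}

Two examples indicate the range of the argument.

\begin{description}
\item[Example 1] Let $\gamma$ be a variogram on $E$, possibly with a
nugget effect, and let $c>0$. By Schoenberg's theorem \cite{Scho},
$e^{-\lambda\gamma}\in\Phi(E)$ for all $\lambda>0$, so $h=c+\gamma$ is
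admissible. That continuity is not needed for sufficiency was noted in
\cite{DS}.
\item[Example 2] Let $T$ be any set and $h:T\times T\to(0,\infty)$.
The two proofs above involve time only through the matrices
$(h(t_j-t_k))$, so they apply equally to $(h(t_j,t_k))$. Thus
$h(t,t')^{-d/2}\varphi(\|x-x'\|^2/h(t,t'))$ is a positive definite
kernel on $\R^d\times T$ for all $\varphi\in\mathcal M$ if and only if
$e^{-\lambda h}$ is a positive definite kernel on $T$ for all
$\lambda>0$. The choice $T=\R^l\times\{1,\dots,m\}$ covers the
multivariate class of \cite[Theorem 4.1]{DS}.
\end{description}

\section{Necessary conditions for generators with compact support}

We now let $\varphi$ be any real continuous function on $[0,\infty)$,
and replace the Euclidean norm by a continuous function $\rho$ on
$\R^d$ with $\rho(sx)=|s|\rho(x)$ for $s\in\R$ and $\rho(x)>0$ for
$x\ne0$. For $m\le d$ we regard $\R^m$ as a coordinate subspace of
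$\R^d$. Put $I_k:=\int_0^\infty|\varphi(u^2)|u^{k-1}\,du$ and, whenever
the integrals converge absolutely,
\begin{align*}
G_m(v)&:=\int_{\R^m}\varphi(\rho^2(y))e^{i(y,v)}\,dy, &
f_{m,v}(s)&:=s^{m-d}G_m(sv),\\
\alpha_k(v)&:=\int_{\R^d}\varphi(\rho^2(y))(y,v)^{2k}\,dy, &
\beta_k&:=\int_{\R^d}\varphi(\rho^2(y))\|y\|^{2k}\,dy.
\end{align*}
The function $G_m$ is real and even. The ratio $\rho(y)/\|y\|$ lies
between two positive constants, so polar coordinates show that
$\varphi(\rho^2(y))\|y\|^j$ is integrable on $\R^m$ when
$I_{m+j}<\infty$. We write $\s^{d-1}$ for the unit sphere and $\sigma$
for its uniform probability measure.

The following result is \cite[Theorem 4]{ZP}. Lemma \ref{avg} takes
the place of the Fourier criterion in its proof. From \eqref{key}
onwards we follow the reasoning of Zastavnyi and Porcu, with their
last two statements treated together.

\begin{theorem}\label{nec}
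Let $h:E\to(0,\infty)$ be nonconstant and continuous on every
finite-dimensional subspace. Suppose that $\varphi(0)>0$ and
$$
K(x,t):=h(t)^{-d/2}\varphi\left(\frac{\rho^2(x)}{h(t)}\right)
\in\Phi(\R^d\times E).
$$
\begin{description}
\item[1.] We have $h^{-d/2}\in\Phi(E)$ and
$\varphi\circ\rho^2\in\Phi(\R^d)$.
\item[2.] Let $I_n<\infty$ for an integer $1\le n\le d$. For
$1\le m\le n$ and $v\in\R^m$, the function $f_{m,v}$ is nonincreasing
on $(0,\infty)$, and it tends to $0$ at infinity when $v\ne0$.
\item[3.] Let $I_d<\infty$. Then $G_d(0)>0$. When $G_d$ is also
real-analytic, it is positive everywhere, and $f_{d,v}$ is strictly
decreasing on $[0,\infty)$ for each $v\ne0$.
\item[4.] Let $I_{d+2}<\infty$. Then $\alpha_1\ge0$ on $\s^{d-1}$ and
$\beta_1\ge0$, with $\beta_1=0$ exactly when $\alpha_1\equiv0$. When
$\beta_1>0$, we have $e^{-\lambda h}\in\Phi(E)$ for all $\lambda>0$.
\item[5.] Let $\int_0^\infty|\varphi(u^2)|e^{\varepsilon u}\,du<\infty$
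for some $\varepsilon>0$, as holds for compactly supported $\varphi$.
Then
$$
p(v):=\min\{k\ge1:\alpha_k(v)\ne0\}
$$
is finite and bounded on $\s^{d-1}$, and its least value is
$q:=\min\{k\ge1:\beta_k\ne0\}$. For every value $k$ of $p$, in
particular for $k=q$, we have $e^{-\lambda h^k}\in\Phi(E)$ for all
$\lambda>0$.
\end{description}
\end{theorem}

\begin{proof}
{\bf 1.} Restrict $K$ to $x=0$ and to $t=0$, and rescale. It follows
that $h\ge h(0)$, so $h(t_0)>h(0)$ for some $t_0$.

{\bf 2.} Note that $I_m<\infty$. Apply Lemma \ref{avg} to
$K(x,t)e^{is(x,v)}$ on $\R^m\times E$, multiply by
$s^{m-d}(\pi r)^{m/2}$ and let $r\to\infty$. Dominated convergence and
the substitution $x=\sqrt{h(t)}\,y$ give
\begin{equation}\label{key}
f_{m,v}\big(s\sqrt{h(t)}\big)\in\Phi(E),\qquad s>0.
\end{equation}
A positive definite function is bounded in modulus by its value at the
origin. Letting $t$ run over the segment from $0$ to $t_0$, we obtain
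$|f_{m,v}(\theta s)|\le f_{m,v}(s)$ for all $s>0$ and
$1\le\theta\le\sqrt{h(t_0)/h(0)}$. Every number greater than $1$ is a
finite product of such $\theta$, so $f_{m,v}$ is nonnegative and
nonincreasing. The limit at infinity follows from the Riemann--Lebesgue
lemma.

{\bf 3.} We have just shown that $0\le G_d\le G_d(0)$. Since
$\varphi(0)>0$, uniqueness of the Fourier transform gives
$G_d\not\equiv0$, whence $G_d(0)>0$. For $v\ne0$ the function
$f_{d,v}$ therefore decreases from a positive value to the limit $0$.
If it is analytic, it cannot be constant on an interval, so it is
strictly decreasing and positive.

{\bf 4} and {\bf 5.} Let $k\ge1$ and $v\in\s^{d-1}$, and suppose that
$I_{d+2k}<\infty$ and $\alpha_j(v)=0$ for $1\le j<k$. By Taylor's
formula, as $s\to0$,
$$
F(s):=\frac{f_{d,v}(s)}{G_d(0)}=1-as^{2k}+o(s^{2k}),\qquad
a=\frac{(-1)^{k+1}\alpha_k(v)}{(2k)!\,G_d(0)}.
$$
Here $a\ge0$, because $F\le1$. By \eqref{key}, for all $\lambda>0$,
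$$
e^{-a\lambda h^k}=\lim_{N\to\infty}
F\big((\lambda/N)^{1/(2k)}\sqrt h\,\big)^N\in\Phi(E).
$$
Consequently
\begin{equation}\label{first}
(-1)^{k+1}\alpha_k(v)\ge0,\qquad\text{and}\qquad
\alpha_k(v)\ne0\ \Longrightarrow\
e^{-\lambda h^k}\in\Phi(E)\ \ \forall\lambda>0.
\end{equation}
By rotation invariance, $\int\alpha_k\,d\sigma$ is a positive multiple
of $\beta_k$. If $\alpha_1,\dots,\alpha_{k-1}$ vanish on the whole
sphere, the polynomial $\alpha_k$ does not change sign there, by
\eqref{first}, and so
\begin{equation}\label{beta}
\beta_k=0\iff\alpha_k\equiv0.
\end{equation}
The case $k=1$ is statement 4.

Under the hypothesis of statement 5, every $I_k$ is finite and
$\varphi(\rho^2(y))e^{\delta\|y\|}$ is integrable for some $\delta>0$,
so $G_d$ is real-analytic. By statement 3 the even analytic function
$f_{d,v}$ is not constant. Hence $p(v)<\infty$, and \eqref{first}
applies with $k=p(v)$. The open sets $\{\alpha_k\ne0\}$ cover the
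compact sphere, so finitely many of them do, and $p$ is bounded.
Finally, \eqref{beta} holds for every $k\le\min p$, which gives
$q=\min p$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AELL} Allard, D., Emery, X., Lacaux, C. and Lantu\'ejoul, C.
(2019). Simulating space-time random fields with nonseparable
Gneiting-type covariance functions. arXiv:1912.02026.

\bibitem{Berg} Berg, C. (2020). A unified view of space-time
covariance functions through Gelfand pairs. arXiv:2004.12842.

\bibitem{BCR} Berg, C., Christensen, J. P. R. and Ressel, P. (1984).
{\em Harmonic Analysis on Semigroups}. Springer, New York.

\bibitem{CH} Cressie, N. and Huang, H.-C. (1999). Classes of
nonseparable, spatio-temporal stationary covariance functions.
{\em J. Amer. Statist. Assoc.} {\bf 94}, 1330--1340.

\bibitem{DS} D\"orr, C. and Schlather, M. (2021). Characterization
theorems for pseudo-variograms. arXiv:2112.02595.

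\bibitem{Gn} Gneiting, T. (2002). Nonseparable, stationary covariance
functions for space-time data. {\em J. Amer. Statist. Assoc.}
{\bf 97}, 590--600.

\bibitem{Sch} Schlather, M. (2010). Some covariance models based on
normal scale mixtures. {\em Bernoulli} {\bf 16}, 780--797.

\bibitem{Scho} Schoenberg, I. J. (1938). Metric spaces and positive
definite functions. {\em Trans. Amer. Math. Soc.} {\bf 44}, 522--536.

\bibitem{Wid} Widder, D. V. (1941). {\em The Laplace Transform}.
Princeton University Press.

\bibitem{ZP} Zastavnyi, V. P. and Porcu, E. (2009). Space-time
covariance functions with compact support. arXiv:0902.3656 (we follow
its numbering). Journal version: Characterization theorems for the
Gneiting class of space-time covariances, {\em Bernoulli} {\bf 17}
(2011), 456--465.

\end{thebibliography}

\end{document}
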